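# Memory bounds for stochastic control with metric interval temporal logic specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much memory a sampled-data controller needs in order to come within $\varepsilon$ of the maximal probability of satisfying a bounded-time specification in the dense-time semantics. We consider diffusions with bounded Lipschitz drift, constant nondegenerate noise and polyhedral labels, started off the hyperplanes that define the labels. First, we give one planar system and one formula of metric interval temporal logic (MITL) that require $\Omega(1/\varepsilon)$ bits. On this instance, a policy whose memory is a fixed timed automaton with bounded clocks discretized at step $\delta$ loses $\Omega(1/\log(1/\delta))$. Second, we show that the exponent is optimal: $\varepsilon^{-1-o(1)}$ bits suffice for every such system and every bounded MITL formula. Third, we show that no fixed exponent suffices once singular intervals are allowed. For every large $n$, a formula with $O(n)$ operators requires $\Omega(\varepsilon^{-2^{n/2-1}})$ bits. We close with a bounded-response formula and a stochastic Dubins car.

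## I. Introduction

A controller for a temporal logic task has to remember part of its history. Fu and Topcu [1] supply this memory with a deterministic timed automaton. They discretize its clocks with a time step $\delta$ and solve a planning problem in the product with a Markov chain approximation of the dynamics. The resulting policy stores $O(\log(1/\delta))$ bits. Their method applies to the fragment of MITL [2] that has deterministic automata. They suggest that it extends easily to bounded-time metric temporal logic (MTL), and they leave error bounds and smaller abstractions for future work. In this paper, we bound the memory that any such extension must use.

The closest earlier result is due to Maler, Ničković and Pnueli [3], who show that some MITL formulas have no deterministic timed automaton. That obstruction concerns exact recognition of all signals. It leaves open whether a small automaton can be nearly optimal for a noisy plant. References [4] and [5] construct deterministic automata and monitors for MTL when the number of label changes per time unit is bounded. A nondegenerate diffusion violates this hypothesis whenever it crosses a label boundary. Reference [6] shows that satisfaction probabilities in a sampled semantics need not converge for nested formulas, but it does not constrain other uses of the samples.

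For discrete-time systems, reference [7] gives conditions under which abstractions are asymptotically optimal. Lower bounds on size are known for abstractions of autonomous deterministic systems [8], for controllers of partially observed Markov decision processes [9], and for finite-horizon strategies in finite models [10].

Here the diffusion and the formula are fixed, and the policy is arbitrary apart from the number of bits it carries between samples. For the systems described in the abstract, we prove that the worst-case memory for bounded MITL is $\varepsilon^{-1+o(1)}$ bits (Theorems 1 and 2). For bounded MTL, the exponent can grow exponentially with the length of the formula (Theorem 3). To our knowledge, no bounds of this kind were known for dense-time specifications of diffusions.

Our lower bounds use the signs of short Brownian excursions as independent bits, one of which the specification selects later. This is an instance of the index problem of one-way communication [11], and we analyze it with an entropy inequality in the manner of [12]. The upper bound combines the stacking of unit time intervals from [13] with first-order types of linear orders [14]. It also rests on the observation, basic to [2], that a nonsingular interval passes only a bounded amount of timing information backward.

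## II. Preliminaries and problem formulation

### A. The system model and timed behaviors

The state $\mathbf x(t)\in\mathbb R^d$ obeys the stochastic differential equation (SDE)

$$d\mathbf x=f(\mathbf x,u)\,dt+g\,dw, \tag{1}$$

where $\mathbf x(0)$ is given and $w$ is a $d$-dimensional $\mathcal F_t$-Wiener process. A control $u(\cdot)$ is *admissible* if it is progressively measurable with values in a compact Euclidean set $U$. A labeling function $L:\mathbb R^d\to2^{\mathcal{AP}}$ turns a path into the *timed behavior* $b(t)=L(\mathbf x(t))$.

We use classical facts about Brownian motion [15]. One of them is that a standard Brownian motion, from any starting point, satisfies

$$P(\text{there is a zero in }[t,t+\ell])\le\sqrt{\ell/t}. \tag{2}$$

Indeed, its density at time $t$ is at most $(2\pi t)^{-1/2}$, and its mean range over a duration $\ell$ is $\sqrt{8\ell/\pi}$.

We write $\gamma_t$ for the centered Gaussian density of variance $t$. Positive constants $c,C$ may depend on the system and the formula, and may change from line to line.

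### B. Specifications

Formulas of *bounded MTL* are built from atomic propositions with Boolean connectives and operators $\mathcal U_I$, where $I$ is a nonempty bounded interval with nonnegative integer end-points. We set $b,t\models\chi_1\,\mathcal U_I\,\chi_2$ if there is a *witness* $s\in t+I$ such that $\chi_2$ holds at $s$ and $\chi_1$ holds throughout $[t,s)$. As usual, $\lozenge_I\chi=\top\,\mathcal U_I\,\chi$ and $\square_I\chi=\neg\lozenge_I\neg\chi$, and $b\models\varphi$ means $b,0\models\varphi$. A formula belongs to *bounded MITL* if none of its intervals is a single point.

Every formula $\varphi$ has a *horizon*, that is, a positive integer $N$ such that $b|_{[0,N)}$ determines whether $b\models\varphi$. On a complete probability space, the set of pairs $(\omega,t)$ at which a formula holds is product measurable [6]. Satisfaction is therefore an event, and the infima and suprema of truth sets used below are random variables.

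### C. Finite-memory policies

**Definition 1.** A *policy with $M$ memory states* consists of a sampling interval $\delta$, with $1/\delta$ an integer, and Borel maps $F_k,G_k$ for $k\ge0$. Starting from $m_{-1}=1$, it computes

$$m_k=F_k(m_{k-1},\mathbf x(k\delta))\in\{1,\dots,M\}$$

and applies the input $G_k(m_k,\mathbf x(k\delta))\in U$ during $[k\delta,(k+1)\delta)$.

The current time, the exact current state and the sampling rate are not charged to the memory. Randomization does not help, since an independent seed can be fixed at a value that does at least as well as the average.

The policies of [1] have this form when $1/\delta$ is an integer. An automaton with state set $Q$ and $j$ bounded clocks gives $M=O(|Q|\delta^{-j})$. More generally, a policy that tracks the state of a finite abstraction needs no more memory states than the abstraction has states.

### D. Problem formulation

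Let $V$ be the supremum of $P(b\models\varphi)$ over admissible controls. The *loss* of a policy is $V$ minus its satisfaction probability.

**Problem 1.** Let $B_\varphi(\varepsilon)$ be the least value of $\log_2M$ over policies with loss at most $\varepsilon$. Determine how fast $B_\varphi(\varepsilon)$ can grow as $\varepsilon\to0$.

## III. Main result

We first prove a general inequality between loss and memory, and apply it to MITL. We then construct policies that attain the same exponent. Singular intervals are treated last. The following assumptions are in force throughout.

**Assumption 1.** The drift $f$ is bounded, continuous, and Lipschitz in $\mathbf x$ uniformly in $u$. The matrix $g$ is constant and invertible.

**Assumption 2.** The label $L(\mathbf x)$ depends only on the signs of finitely many affine functions $h_l(\mathbf x)$. Their zero sets are distinct hyperplanes, none of which contains $\mathbf x(0)$.

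Both lower bounds in this section use the system

$$dx=dw_1,\qquad dy=u\,dt+dw_2,\qquad |u|\le1,\qquad x(0)=y(0)=1, \tag{3}$$

with the propositions $p=\{x\ge0\}$, $q=\{x\ge2\}$ and $R=\{y\ge0\}$. Given a formula $\psi$ over $p,q$ with horizon $H$, define

$$\Phi(\psi)=\big(\psi\leftrightarrow\lozenge_{[H+1,H+2]}R\big).$$

The task is to visit $R$ during $[H+1,H+2]$ if $\psi$ was true, and to avoid $R$ during that interval otherwise.

### A. Relating loss to memory

Let $e_1,e_2,\dots$ be the excursion intervals of $x$ between consecutive zeros in $[0,1]$, if there are any, listed by decreasing length. Let $\xi_i\in\{\pm1\}$ be the sign of $x$ on $e_i$. Let $\mathcal G$ be the $\sigma$-field generated by $(|x(t)|)_{t\le1}$ and $x(1)$. Conditionally on $\mathcal G$, the $\xi_i$ are independent fair signs [15, Ch. XII]. Together with $\mathcal G$, they determine $x$ on $[0,1]$.

**Lemma 1.** *There is $\kappa>0$, depending only on $H$, with the following property. Let $A_1,A_2,\dots$ be disjoint events determined by $\mathcal G$ and $(x(t))_{t\ge1}$. Suppose that*

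1. *for a fixed sign $\varsigma$ and every $i$, on $A_i$ the formula $\psi$ holds if and only if $\xi_i=\varsigma$;*
2. *$P(A_i\mid\mathcal G)\le\beta$ for every $i$.*

*Put $\alpha=P(\bigcup_iA_i)$ and assume $\alpha>0$. Then every policy with $M$ memory states for (3) and $\Phi(\psi)$ has loss at least*

$$\tfrac12\Big(\kappa\alpha-\sqrt{(2\ln M+1)\alpha\beta}\Big). \tag{4}$$

*In particular, loss at most $\varepsilon\le\kappa\alpha/4$ implies $2\ln M+1\ge\kappa\varepsilon/\beta$.*

*Proof.* Let $v_\pm(y)$ be the probability of visiting $R$ during $[H+1,H+2]$ from $y(H)=y$ under $u\equiv\pm1$, and put $\Delta=v_+-v_-$. This function is continuous. It is positive because

$$\Delta(y)\ge P\Big(-1\le y+\max_{1\le s\le2}w_2(s)<1\Big).$$

Let $v$ be the conditional probability of this visit under the given policy, given $\mathcal F_H$. It is a function of the memory and the state at time $H$. Pathwise comparison gives $v_-\le v\le v_+$, where $v_\pm$ and $\Delta$ are now evaluated at $y(H)$. Thus $Y=2v-v_+-v_-$ satisfies $|Y|\le\Delta\le1$.

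Put $\sigma=1$ if $\psi$ holds and $\sigma=-1$ otherwise. Following the policy until time $H$ and then applying $u\equiv\sigma$ is admissible. Comparison with this control gives

$$\text{loss}\ \ge\ \tfrac12E[\Delta-\sigma Y]\ \ge\ \tfrac12E[(\Delta-\sigma Y)1_A],\qquad A=\bigcup_iA_i. \tag{5}$$

The event $A$ depends only on $w_1$, and $|y(H)-1-w_2(H)|\le H$. Hence $E[\Delta1_A]\ge\kappa\alpha$, where

$$\kappa=E\min_{|s|\le H}\Delta(1+s+w_2(H))>0.$$

It remains to bound $E[\sigma Y1_A]$. Let $Z=(m_{1/\delta},y(1))$ and $\beta_i=P(A_i\mid\mathcal G)$. The evolution after time $1$ is determined by $Z$, $x(1)$ and the later increments of $w$. Therefore $\varsigma E[Y1_{A_i}\mid\mathcal F_1]=a_i(Z)$, where $a_i$ is a $\mathcal G$-measurable random function with $\sup|a_i|\le\beta_i$. It follows that

$$E[\sigma Y1_A]=E[S],\qquad S=\sum_i\xi_ia_i(Z).$$

Condition on $\mathcal G$. Let $\mu$ be the law under which the signs are fair, the memory is uniform, $y(1)$ is $\mathcal N(1,1)$, and all of these are independent. Given the path of $x$, the process $y$ has an adapted drift bounded by $1$. By Girsanov's theorem, the conditional law of $y(1)$ then has relative entropy at most $1/2$ with respect to $\mathcal N(1,1)$. By the chain rule, the law of $(\xi,Z)$ has relative entropy at most $\ln M+1/2$ with respect to $\mu$.

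For $s>0$, the inequality $\cosh t\le e^{t^2/2}$ gives $\ln E_\mu e^{sS}\le s^2\sum_i\beta_i^2/2$. The entropy inequality $E_\nu F\le\mathrm{KL}(\nu\|\mu)+\ln E_\mu e^F$ now yields

$$sE[S\mid\mathcal G]\le\ln M+\tfrac12+\tfrac12s^2\sum_i\beta_i^2.$$

Optimize over $s$ and take expectations. Since $E\sum_i\beta_i^2\le\alpha\beta$, Jensen's inequality gives $E[S]\le\sqrt{(2\ln M+1)\alpha\beta}$. This proves (4).

If (4) is at most $\varepsilon\le\kappa\alpha/4$, then $2\ln M+1\ge\kappa^2\alpha/(4\beta)\ge\kappa\varepsilon/\beta$. ∎

### B. A lower bound for MITL

**Lemma 2.** *For $0<r\le1/4$,*

$$E\Big[1_{\{|x(1)|\le1\}}\sum_{i:\ r/4\le|e_i|\le r}|e_i|\Big]\ge c\sqrt r.$$

*Proof.* Fix $t\in[1/3,2/3]$. With probability at least $c\sqrt r$, we have $x(t-r/2)\in[-\sqrt r,0)$. By scaling, from any such position there is probability at least $c$ that $x$ is positive on $[t,t+r/4]$ and that $x(t+r/2)\in[-\sqrt r,0)$. After this, $|x(1)|\le1$ has conditional probability at least $c$. On these events, $t$ lies in an excursion of length between $r/4$ and $r$. Integrate over $t$. ∎

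Consider the bounded MITL formula

$$\psi_0=(\neg\lozenge_{[1,2]}q)\ \mathcal U_{[0,1]}\ (p\wedge\lozenge_{[1,2]}q).$$

**Theorem 1.** *For system (3), $B_{\Phi(\psi_0)}(\varepsilon)\ge c/\varepsilon$ for all sufficiently small $\varepsilon$.*

*Proof.* Let $T=\inf\{t\ge1:x(t)\ge2\}$. If $2<T<3$, then $\lozenge_{[1,2]}q$ first holds at time $T-2$. In that case $\psi_0$ holds exactly when $x(T-2)\ge0$. Hence the events

$$A_i=\{|e_i|\le r,\ T-2\in e_i\}$$

satisfy the first condition of Lemma 1.

If $x(1)\ge2$, then $T=1$. If $x(1)=2-a$ with $a>0$, then $T-1$ has conditional density $a(2\pi s^3)^{-1/2}e^{-a^2/(2s)}$. For $1\le s\le2$ this density is at most $1$, and it is at least $c$ when $|x(1)|\le1$. We may therefore take $\beta=r$, and Lemma 2 gives $\alpha\ge c_1\sqrt r$ for a constant $c_1>0$.

Choose $r=(4\varepsilon/(\kappa c_1))^2$. Then $\varepsilon\le\kappa\alpha/4$, so $2\ln M+1\ge\kappa^3c_1^2/(16\varepsilon)$. ∎

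**Remark 1.** On this instance, policies with polynomially many memory states in $1/\delta$ have loss $\Omega(1/\log(1/\delta))$. This applies to the product construction of [1] with any fixed automaton and any spatial grid. It also applies when the discretized clocks advance randomly, as in the implicit approximation proposed there.

### C. Policies with the optimal exponent

Fix a system satisfying Assumptions 1 and 2, and a bounded MITL formula $\varphi$ with horizon $N$. Let $P^0$ be the law of $\mathbf x(0)+gw$ on $[0,N]$, and let $P^u$ be the law of the state under an admissible control $u$.

A *monitor* consists of memory updates as in Definition 1, together with a verdict read from the memory at time $N$. We first reduce control to monitoring under $P^0$.

**Lemma 3.** *There is $C$ such that $\Psi(\eta)=\eta\exp(C\sqrt{\ln(1/\eta)})$ has the following properties for $0<\eta<1$.*

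1. *Let $F$ be a measurable path functional with values in $[0,1]$. If either of $E^0F$ and $E^uF$ is at most $\eta$, then the other is at most $\Psi(\eta)$.*
2. *If a monitor with $M$ states decides $\varphi$ with $P^0$-error at most $\eta$, then some policy with $M$ memory states has loss at most $3\Psi(\eta)$.*

*Proof.* Let $K$ bound $|g^{-1}f|$. The Girsanov densities in both directions have $L^s$ norm at most $\exp((s-1)K^2N/2)$. Hölder's inequality with $s=1+\sqrt{\ln(1/\eta)}$ proves the first statement.

Consequently, under every control, the probabilities of acceptance and of satisfaction differ by at most $\Psi(\eta)$. It suffices to show that policies using the monitor's memory approach the supremum of the acceptance probability.

An admissible control is an $L^2$ limit of adapted step controls with finitely many values in $U$, on dyadic refinements of the monitor's time grid. By Assumption 1 and Gronwall's inequality, the corresponding paths converge uniformly in probability. Expectations of bounded continuous functionals therefore converge. Acceptance probabilities converge too: approximate the acceptance indicator in $L^1(P^0)$ by continuous $[0,1]$-valued functionals, and apply the first statement to the absolute difference.

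For a fixed grid and a finite input set, maximizing acceptance is a finite-horizon Markov decision problem whose state is the pair (monitor state, $\mathbf x$). Backward induction gives an optimal Borel policy of the form in Definition 1. ∎

We now construct the monitor. We may take $b(t)$ to be the entire sign vector of $(h_l(\mathbf x(t)))_l$, and we replace $b$ by a fixed letter on $[N,\infty)$.

Let $1/r$ be an integer. The intervals $W_j=[j,j+1)$ are *windows*, and the intervals $[ir,(i+1)r)$ are *cells*. A cell is *active* if $b$ is not constant on it. For each subformula $\chi=\chi_1\,\mathcal U_I\,\chi_2$ and each $j\ge1$, put

$$E_j(\chi)=\{s\in W_j:\ \chi_2\text{ holds at }s\text{ and }\chi_1\text{ holds on }[j,s)\}.$$

**Definition 2.** The infima and suprema of the nonempty sets $E_j(\chi)$ are the *pivots* of $W_j$. The behavior $b$ is *$r$-separated* if, for every pivot $s\notin r\mathbb Z$ and every integer $1\le i\le s$, the cell containing $s-i$ is inactive.

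Each window has at most two pivots per subformula. The pivots of $W_j$ depend only on $b|_{[j,\infty)}$, and they are integers when $j\ge N$.

**Lemma 4.** *Let $b$ be $r$-separated, and let $\lambda$ be an increasing homeomorphism of $[0,\infty)$ that fixes all multiples of $r$. Then $b\models\varphi$ if and only if $b\circ\lambda^{-1}\models\varphi$.*

*Proof.* Group the cells into classes of integer translates. In each class, consider the latest cell with a pivot in its interior, if there is one. All earlier cells of the class are inactive. Redefine $\lambda$ on them as the translate of $\lambda$ on that latest cell. This leaves $b'=b\circ\lambda^{-1}$ unchanged, and it ensures that

$$\lambda(s-i)=\lambda(s)-i\quad\text{for every pivot }s\text{ and every integer }0\le i\le s.$$

Hence, for every $t\ge0$, every integer $i\ge0$ and every pivot $s$,

$$\operatorname{sign}(t+i-s)=\operatorname{sign}(\lambda(t)+i-\lambda(s)). \tag{6}$$

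For $i\le s$, this follows from the previous identity and monotonicity. For $i>s$, both sides are positive because $\lambda(i)=i$.

We show by induction on subformulas that $b,t\models\chi$ if and only if $b',\lambda(t)\models\chi$. Only the case $\chi=\chi_1\,\mathcal U_I\,\chi_2$ needs an argument. Let $t\in W_k$.

For $s\ge t$ in $W_k$, whether $s-t\in I$ depends only on whether $s=t$. Thus witnesses in $W_k$ correspond under $\lambda$.

A witness in $W_j$ with $j>k$ exists exactly when $\chi_1$ holds on $[t,j)$ and $t+I$ meets $E_j(\chi)$. By induction, the first condition is preserved, and the set corresponding to $E_j(\chi)$ for $b'$ is $\lambda(E_j(\chi))$. Since $I$ has length at least one, $t+I$ cannot lie strictly between two points of $W_j$. It therefore meets a subset of $W_j$ if and only if it meets the convex hull of that subset.

Whether two intervals meet depends only on the order of their end-points and on which end-points they contain. By (6), these data are the same for $b$ and $b'$. ∎

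Next we summarize each cell with a bounded number of bits. Stack the windows into one behavior

$$\hat b(t)=(b(t),b(t+1),\dots,b(t+N-1)),\qquad 0\le t<1.$$

For $s,t\in[0,1)$, the condition $(j+s)-(k+t)\in I$ depends only on $j-k$ and the order of $s$ and $t$. Unfolding the semantics, as in [13], therefore expresses $b\models\varphi$ as a first-order sentence about $\hat b$ that uses only the order and the letters. Let $\nu\ge2$ bound its quantifier rank.

Two labeled linear orders have the same *type* if they satisfy the same sentences of rank at most $\nu$. Over a finite alphabet there are finitely many types, and equality of types is preserved by concatenation and by applying a fixed map to the letters [14]. We write concatenation of types as a product. The *summary* of $b$ is the list of the types of its cells in $[0,N)$.

**Lemma 5.** *Among $r$-separated behaviors that are constant near each end of each cell, the summary determines whether $\varphi$ holds.*

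*Proof.* Divide each cell into $N+2$ equal half-open slots, numbered from $0$. In each cell of $W_k$, $k<N$, choose a half-open subinterval that starts inside the initial constant stretch and ends inside the final one. Let $\lambda$ map this subinterval onto slot $k+1$ while fixing the ends of the cell. By Lemma 4, this time change preserves satisfaction.

After the change, the behavior on slot $k+1$ is order-isomorphic to the original behavior on the whole cell. The other slots carry the cell's initial or final letter, and both letters are determined by its type.

On each slot of the stacked behavior, at most one component is nonconstant. The type of that slot is thus determined by the summary. The product of these types is the type of the stacked behavior, which determines satisfaction. ∎

**Lemma 6.** *Under $P^0$, the probability that $b$ is not $r$-separated is $O(\sqrt r\,\ln^{3/2}(1/r))$.*

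*Proof.* Normalize each $h_l$ so that $h_l(\mathbf x(t))$ is a standard Brownian motion. Put $\rho=2\sqrt{r\ln(1/r)}$. By the reflection principle, outside an event of probability $O(r)$, none of these processes moves by more than $\rho$ from its initial value in any cell of $[0,N)$. Then every active cell has some $|h_l|\le\rho$ at its left end.

Fix $l$, a window $W_j$ with $1\le j<N$, one of its pivots $s$, and a shift $1\le i\le j$. The number of such choices does not depend on $r$. When $s$ exists and is not a multiple of $r$, let $t^*\in[0,j)$ be the left end of the cell containing $s-i$. Otherwise put $t^*=0$. Write $X(t)=h_l(\mathbf x(t))$, and take $r$ so small that $2\rho<|X(0)|$.

The time $t^*$ is determined by the path from time $j$ on. Given that path, $X$ is a Brownian bridge on $[0,j]$. Hence

$$P^0(|X(t^*)|\le\rho)\le\int_{\mathbb R}\ \sup_{0<t<j}\int_{-\rho}^{\rho}\gamma_t(a-X(0))\,\gamma_{j-t}(z-a)\,da\,dz.$$

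For $0<t\le N$ we have $\gamma_t(v)\le|v|^{-1}e^{-v^2/(4N)}$. The first factor is therefore at most $2/|X(0)|$. The integral of the second factor over $a$ is always at most $1$, and it is at most $4\rho|z|^{-1}e^{-z^2/(16N)}$ when $|z|\ge2\rho$. Integration over $z$ gives $O(\rho\ln(1/\rho))$. A union bound finishes the proof. ∎

The monitor must compute the summary from samples, although an active cell contains infinitely many label changes.

**Lemma 7.** *For small $r$, some monitor with $O(r^{-1/2}\ln^2(1/r))$ bits has a final state that determines the summary with $P^0$-error at most $2r$.*

*Proof.* Almost surely, the following three statements hold on $[0,N]$.

- No $h_l$ vanishes at a dyadic multiple of $r$.
- No two of the $h_l$ vanish together, since Brownian motion avoids affine subspaces of codimension two.
- The zero set of each $h_l(\mathbf x(\cdot))$ is empty or a Cantor set, and between any two of its complementary intervals there are excursions of both signs.

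Call a half-open time interval an *$l$-piece* if on it the path meets hyperplane $l$ and no other, and the path is off all hyperplanes at both ends. Any two $l$-pieces with the same initial letter $a$ and the same final letter $a'$ are order-isomorphic. To see this, match their excursions by the back-and-forth construction, preserving order and sign. Then map matched intervals linearly and extend by continuity.

Write $\tau(a,l,a')$ for the common type of these pieces, and $\tau(a)$ for the type of a constant piece. A concatenation of constant pieces and at least one $l$-piece, with matching letters at the joints, again has the structure of an $l$-piece.

Sample with $\delta=r2^{-k}$, and maintain a running product within each cell. Two consecutive samples with letters $a,a'$ contribute $\tau(a)$ if $a=a'$. They contribute $\tau(a,l,a')$ if they differ exactly in coordinate $l$, and an arbitrary type otherwise.

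The zero sets are disjoint and compact, so some finite dyadic subdivision splits all cells into constant pieces and $l$-pieces. For all large $k$, the subdivision points are sampling times, and every $l$-piece contains samples on both sides of its hyperplane. By the preceding paragraph, all computed types are then correct. Fix a deterministic $k$ for which this has probability at least $1-r$.

Besides the previous letter and the running product, the monitor stores the index and type of each cell found to be active, up to a limit of $\Lambda$ entries. The letters of inactive cells can be recovered from this list and $b(0)$.

By (2), from any state at any multiple of $r$, the expected number of subsequent active cells is at most $Cr^{-1/2}$. Apply Markov's inequality repeatedly, restarting at the end of an active cell by the strong Markov property. The probability of at least $j\lceil2Cr^{-1/2}\rceil$ active cells is then at most $2^{-j}$. Thus some $\Lambda=O(r^{-1/2}\ln(1/r))$ is exceeded with probability at most $r$. Each entry takes $O(\ln(1/r))$ bits. ∎

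**Theorem 2.** *Under Assumptions 1 and 2, for every bounded MITL formula $\varphi$ there is $C$ such that, for all sufficiently small $\varepsilon$,*

$$B_\varphi(\varepsilon)\le\varepsilon^{-1}\exp\big(C\sqrt{\ln(1/\varepsilon)}\big).$$

*Proof.* Almost surely, $b$ is constant near each end of each cell. For small $r$, Lemmas 5–7 therefore give a monitor for $\varphi$ with $O(r^{-1/2}\ln^2(1/r))$ bits and $P^0$-error at most $\eta=\sqrt r\ln^2(1/r)$. Take

$$1/r=\Big\lceil\varepsilon^{-2}\exp\big(C'\sqrt{\ln(1/\varepsilon)}\big)\Big\rceil.$$

For a large enough constant $C'$ and small $\varepsilon$, we have $3\Psi(\eta)\le\varepsilon$. Lemma 3 supplies the policy. ∎

### D. A lower bound for bounded MTL

Nonsingularity was used only in the convex hull step of Lemma 4. A singular interval lets a formula move repeatedly between the zeros in two windows. We use this to select a very short excursion with comparatively large probability.

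Return to system (3), and put $z=p\wedge\neg(p\,\mathcal U_{(0,1]}\top)$. This formula holds only at zeros of $x$. Almost surely it holds at the right end of every maximal zero-free interval, because $x$ takes negative values immediately after the first zero following any rational time.

Let $p'=\lozenge_{[2,2]}p$ and $z'=\lozenge_{[2,2]}z$. Define

$$\mathsf X\chi=(\neg z)\,\mathcal U_{[0,1]}(z\wedge\chi),\qquad \mathsf X'\chi=(\neg z')\,\mathcal U_{[0,1]}(z'\wedge\chi),$$

$$\pi_1=p',\qquad \pi_{j+1}=p'\wedge\mathsf X'\mathsf X\pi_j,$$

$$\psi_n=\big(\neg(z\wedge\pi_n)\big)\ \mathcal U_{[0,1]}\ (z\wedge\pi_n\wedge\mathsf X'p),\qquad n\ge1.$$

The bounded MTL formula $\Phi(\psi_n)$ has $O(n)$ operators.

**Theorem 3.** *For system (3) and every sufficiently large $n$, there is $c_n>0$ such that, for all sufficiently small $\varepsilon$,*

$$B_{\Phi(\psi_n)}(\varepsilon)\ge c_n\,\varepsilon^{-2^{n/2-1}}.$$

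*Proof.* Write $x'(t)=x(t+2)$. Let $t_0$ be the first zero of $x$, let $t_1$ be the next zero of $x'$, let $t_2$ be the next zero of $x$, and continue alternately. At $t_j$ one of the two processes vanishes. Let $\varrho_j$ be the absolute value of the other. Let $\zeta_i$ be the sign of $x'(t_{2i})$, and let $J$ be the least $i$ with $\zeta_i=\dots=\zeta_{i+n-1}=+1$.

*An auxiliary law.* Under $\tilde P$, let $x$ and $x'$ instead be independent Brownian motions, with $x(0)=1$ and $x'(0)$ uniform on $[-1,1]$. Under the true law, when $|x(1)|\le1$, the conditional density of $x(2)$ is at least $\gamma_1(2)$ on $[-1,1]$. Hence every event $\mathcal E$ determined by $(x,x')$ on $[0,1]$ satisfies

$$P(\mathcal E)\ge2\gamma_1(2)\,\tilde P(\mathcal E,\ |x(1)|\le1). \tag{7}$$

Under $\tilde P$, the strong Markov property and scaling show that the pairs

$$\big(\varrho_{j+1}/\varrho_j,\ (t_{j+1}-t_j)/\varrho_j^2\big),\qquad j\ge0,$$

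are independent, identically distributed, and independent of the history up to $t_0$. By reflection, $\zeta_1,\zeta_2,\dots$ are independent fair signs, independent of these pairs and of that history.

The first entry of each pair is the absolute value of a standard Cauchy variable. Its logarithm has mean $0$ and variance $\pi^2/4$. Put $K=2^{n+1}$. By the central limit theorem, as $n\to\infty$,

$$\tilde P\big(\varrho_K\le e^{-\sqrt K}\varrho_0\big)\longrightarrow P\big(\mathcal N(0,1)\le-2/\pi\big)>0.26.$$

Fix a large $n$. There is then a finite $D$ such that the independent events

$$\mathcal B_l=\big\{\varrho_{(l+1)K}\le e^{-\sqrt K}\varrho_{lK},\quad t_{(l+1)K}-t_{lK}\le D\varrho_{lK}^2\big\},\qquad l\ge0,$$

each have $\tilde P$-probability at least $1/4$.

*The selecting event.* For $k\ge1$, let $\mathcal E_k$ be the event that $\varrho_j>0$ for all $j\le(k+1)K$ and that the following hold:

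- (a) $t_0\le1/4$ and $-(8D)^{-1/2}\le x'(t_0)<0$;
- (b) $\mathcal B_0,\dots,\mathcal B_k$ all occur;
- (c) $J=k2^n$, that is, $2J=kK$.

Conditions (a) and (b) bound the duration of block $l$ by $e^{-2l\sqrt K}/8$. Therefore

$$t_{(k+1)K}\le\tfrac12,\qquad t_{(k+1)K}-t_{kK}\le e^{-2k\sqrt K}. \tag{8}$$

Since $2n\le K$, condition (c) is decided by time $t_{(k+1)K}$. Thus $\mathcal E_k$ is determined by $|x|$ and $x'$ on $[0,1/2]$.

Under $\tilde P$, condition (a) has a positive probability independent of $k$, and it forces $\zeta_0=-1$. Condition (c) then holds if the signs with indices $1,\dots,k2^n-2$ contain no run of $n$ pluses, the next sign is minus, and the following $n$ are plus. Decreasing events of independent signs are positively correlated, by Harris' inequality. This pattern therefore has probability at least

$$(1-2^{-n})^{k2^n}\,2^{-n-1}\ge4^{-k}2^{-n-1}.$$

Finally, $x(t_{(k+1)K})=0$, so the conditional probability of $|x(1)|\le1$ is at least $1/2$. Independence and (7) give

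$$P(\mathcal E_k)\ge c_2\,16^{-k}, \tag{9}$$

where $c_2>0$ depends only on $n$.

*The selected sign.* Work on $\mathcal E_k$. Every zero of $x$ up to time $t_{2J}$ lies in an interval $[t_{2i},t_{2i+1})$ with $i\le J$. On this interval, $p'$ holds exactly when $\zeta_i=+1$. From any of its points, $\mathsf X'$ moves the evaluation to $t_{2i+1}$, and $\mathsf X$ then moves it to $t_{2i+2}$. Hence $\pi_n$ holds on this interval exactly when $\zeta_i=\dots=\zeta_{i+n-1}=+1$.

It follows that $z\wedge\pi_n$ first holds at $t_{2J}$, and that $\psi_n$ holds exactly when $x(t_{2J+1})>0$. We can thus apply Lemma 1 to

$$A_i=\mathcal E_k\cap\{t_{2J+1}\in e_i\}.$$

These events partition $\mathcal E_k$, so $\alpha\ge c_216^{-k}$ by (9).

On $A_i$, the excursion $e_i$ lies in $[t_{2J},t_{2J+2}]$, so $|e_i|\le e^{-2k\sqrt K}$ by (8). Moreover, $x$ has a zero in $e_i+2$. The interval $e_i$ is $\mathcal G$-measurable, so (2), applied from time $1$, allows us to take $\beta=e^{-k\sqrt K}$.

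Choose the largest $k$ with $\varepsilon\le\kappa c_216^{-k}/4$. Then $16^k\ge c/\varepsilon$, and Lemma 1 gives

$$2\ln M+1\ge\kappa\varepsilon e^{k\sqrt K}\ge c\,\varepsilon^{\,1-\sqrt K/\ln16}.$$

Since $\sqrt2/\ln16>1/2$, we have $\sqrt K/\ln16-1\ge2^{n/2-1}$ for large $n$. ∎

## IV. Examples

### A. Bounded response

The formula $\psi_0$ tests a proposition at a single random instant. Superpolynomially many memory states are also needed when $\psi$ is an ordinary response requirement of the kind used in [3]. For system (3), let

$$\psi=\square_{[0,1]}(p\to\lozenge_{[2,3]}q).$$

We claim that $B_{\Phi(\psi)}(\varepsilon)\ge c\,\varepsilon^{-1/3}$ for small $\varepsilon$.

When $x(3)<2$, let $(T_-,T_+)$ be the maximal interval around time $3$ on which $x<2$. Within $[0,1]$, the formula $\lozenge_{[2,3]}q$ fails exactly on $(T_--2,T_+-3)$. Let $A_i$ be the event that this interval is nonempty and contained in $e_i$, and that $|e_i|\le r$. On $A_i$, the formula $\psi$ holds exactly when $\xi_i=-1$.

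By the last-exit decomposition [15], the joint density of $(T_-,T_+)$ given $x(1)$, at a point $(s,t)$ with $1<s<3<t$, is

$$\gamma_{s-1}(2-x(1))\,(8\pi)^{-1/2}(t-s)^{-3/2}.$$

For $2\le s\le3$ and $1\le t-s\le2$, this is at most $1$, and it is at least $c$ when $|x(1)|\le1$. If $|e_i|\le r$, the event $A_i$ corresponds to a triangle of area $|e_i|^2/2$ in this region. We may therefore take $\beta=r^2$, and Lemma 2 gives $\alpha\ge cr^{3/2}$. Lemma 1 with $r=C\varepsilon^{2/3}$ proves the claim.

### B. A stochastic Dubins car

Take the vehicle dynamics and initial state of [1], without walls and with the heading treated as a real variable:

$$dx=\cos\theta\,dt+\tfrac12dw_1,\qquad dy=\sin\theta\,dt+\tfrac12dw_2,\qquad d\theta=u\,dt+\tfrac12dw_3.$$

Here $|u|\le1$ and $\mathbf x(0)=(\tfrac12,\tfrac12,0)$. Let $p=\{x\ge0\}$, $q=\{x\ge1\}$ and $R=\{\theta\ge\pi/2\}$. Then

$$B_{\Phi(\psi_0)}(\varepsilon)=\varepsilon^{-1+o(1)}.$$

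The upper bound is Theorem 2. For the lower bound, the derivation of (5) applies with $\theta$ in place of $y$. The loss is thus at least $E^uF$, where $F=(\Delta-\sigma Y)/2$ is a $[0,1]$-valued path functional determined by the policy.

Under $P^0$, the process $2x$ is a standard Brownian motion started at $1$ and independent of $(y,\theta)$. The rest of the proof of Lemma 1, with $Z=(m_{1/\delta},y(1),\theta(1))$, bounds $E^0F$ from below by (4) with a new $\kappa>0$. The relative entropy in that proof is now at most $\ln M$.

Use the events of Theorem 1 with $\sqrt r=c/(1+\ln M)$ for a small constant $c$. This gives $E^0F\ge c'/(1+\ln M)$. If the loss is at most $\varepsilon$, Lemma 3 yields $c'/(1+\ln M)\le\Psi(\varepsilon)$, which is the required bound.

## V. Conclusions and future work

For diffusions satisfying Assumptions 1 and 2, near-optimal control for bounded MITL takes $\varepsilon^{-1+o(1)}$ bits in the worst case. An extension of the product construction of [1] to all of bounded MITL must therefore use exponentially many states in $1/\varepsilon$ on some instances, however its clocks are discretized. An extension to bounded MTL can require an arbitrarily high power of $1/\varepsilon$ in bits. The same holds for signal temporal logic when singular intervals are allowed, since our propositions are thresholds on single coordinates.

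Theorem 2 bounds memory only. It does not bound the sampling rate or the cost of computing the policy. We also leave open whether its subpolynomial factor can be removed, which exponents individual formulas can have, and what happens under state-dependent or degenerate noise.
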